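# One Path Suffices: A Short Proof of the Generalization Bound for Dynamic Non-IID Transfer Learning on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2024) bound the error of a classifier on the next snapshot of an evolving target graph by its best historical empirical error, plus drift and sampling terms. Their argument first treats the average historical error and then converts that average into a minimum. We ask: *can the minimum be reached directly?* It can, because the snapshots lie on a path on which all source–target pairs with equal timestamps share one midpoint. Given a shift lemma and a sampling lemma, the theorem follows in a few lines. We prove both lemmas, the second with one supermartingale in place of symmetrization, contraction and McDiarmid's inequality. The proof lowers the drift coefficient from $3T/2$ to the optimal $T+\frac12$, removes an additive Rademacher term, and needs no independence between snapshots.

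## 1. Introduction

In dynamic transfer learning on graphs, a source graph and a target graph are observed at $T$ timestamps, and a classifier $h$ is judged on the target at time $T+1$. The main theorem of Wang et al. (2024, Theorem 1) states that, for a constant $B>0$ and with probability at least $1-\delta$,

$$
\epsilon_{tgt}^{(T+1)}(h)\le \frac12\min_{1\le i\le T}\Big(\hat\epsilon_{src}^{(i)}(h)+\hat\epsilon_{tgt}^{(i)}(h)\Big)+\frac{3T}{2}\tilde W_p+\tilde\Re(\mathcal H_{\mathcal L})+\mathcal O\Bigg(\frac{\rho B}{\sqrt{\tilde n}}+\sqrt{\frac{\log(1/\delta)}{\tilde n}}\Bigg). \tag{1}
$$

Here $\tilde W_p$ measures drift, $\tilde\Re$ is a Rademacher complexity, and $\tilde n$ is the smallest historical sample size.

A proof must meet three challenges. *C1. Shift:* errors on different graphs must be compared. *C2. Sampling:* expected errors must be replaced by empirical ones. *C3. Selection:* the minimizing timestamp depends on the data and may lie far in the past.

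The original proof, which is the only one we know of, quotes lemmas for C1 and C2. It then pools all $2T$ samples, applies McDiarmid's inequality and a Rademacher bound to the pool, and evaluates nested telescoping sums. This gives a bound in terms of the average error. For C3, it sorts the empirical errors and uses both lemmas to compare each of them with the smallest.

In this paper, we show that the detour through the average is unnecessary. Increasing $i$ moves the target snapshot one step closer to time $T+1$ and the source snapshot one step farther away. Every timestamp therefore carries the same drift cost, and we may simply take the best one.

## 2. Preliminary

In this section, we fix the setting of (1), including the conventions that its original proof leaves implicit.

**Errors.** A labeled node is a pair $z=(\mathbf x,y)$, where $\mathbf x\in\mathcal X\subseteq\mathbb R^d$ is its Weisfeiler–Lehman (WL) representation and $y\in\mathcal Y\subseteq\mathbb R$ is its label. For a real-valued $h\in\mathcal H$, put $\ell_h(z)=\mathcal L(h(\mathbf x),y)$. The expected error $\epsilon(h)$ on a snapshot is the mean of $\ell_h$ under that snapshot's law. The empirical error $\hat\epsilon(h)$ is its average over the snapshot's sample. We write $\tilde n$ for the smallest sample size among the $2T$ historical snapshots $\mathcal G_{src}^{(i)},\mathcal G_{tgt}^{(i)}$, $1\le i\le T$.

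As in Wu et al. (2023) and Wang et al. (2024), the sample within a snapshot is IID conditionally on the WL subgraph. We suppress this conditioning, since a bound on a conditional failure probability also holds unconditionally. Different snapshots may depend on each other.

**Graph discrepancy.** Let $f_m(v)$ be the depth-$m$ WL representation of a node $v$, and let $\mathcal G^m$ be the joint law of $(f_m(v),y)$ on the snapshot $\mathcal G$. For $p\ge1$, the discrepancy of Wu et al. (2023) with Wasserstein base distance is

$$
d_{\rm GSD}(\mathcal G_\mu,\mathcal G_\nu)=\lim_{M\to\infty}\frac1{M+1}\sum_{m=0}^M W_p(\mathcal G_\mu^m,\mathcal G_\nu^m).
$$

Here $W_p$ is the infimum of $(\mathbb E\|u-u'\|_2^p)^{1/p}$ over couplings $(u,u')$ of the two laws.

**Assumption 1 (Lipschitz classifier).** Each prediction $h(\mathbf x)$ is an $R$-Lipschitz function of the node's representation, meaning of $\mathbf x$ and of $f_m(v)$ for all large $m$. These functions are the same on all snapshots.

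Wang et al. (2024) do not name a depth. Our reading covers representations that retain the shallower ones as coordinates, and those held fixed after the last network layer. Some link to large depths is needed, because $d_{\rm GSD}$ ignores any finite set of depths. We use this link only to prove Lemma 1, which they assert for graphs without proof.

**Assumption 2 (Lipschitz loss).** The loss $\mathcal L$ is $\rho$-Lipschitz in each argument, and all values $\ell_h(z)$ lie in one interval of length $c$.

When predictions lie in a bounded label space, the second clause follows from the first with $c=2\rho\operatorname{diam}\mathcal Y$. The bounded-differences step of the original proof uses $c=2\rho$.

**Assumption 3 (Bounded complexity).** On each historical snapshot, with sample size $n$ and independent uniform signs $\sigma_j$,

$$
\mathbb E\sup_{h\in\mathcal H}\frac1n\sum_{j=1}^n\sigma_jh(\mathbf x_j)\le \frac{B_0}{\sqrt n}.
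$$

The term $\tilde\Re(\mathcal H_{\mathcal L})$ in (1) is the same expected supremum with $\ell_h(z_j)$ in place of $h(\mathbf x_j)$, averaged over the historical snapshots. It is nonnegative, since each sum inside the supremum has mean zero.

**Problem definition.** *Given* Assumptions 1–3, *find* a direct proof of (1) that holds for all $h\in\mathcal H$ simultaneously.

## 3. Theoretical Analysis

In this section, we state the two lemmas and the bound. We begin by writing the drift term of Wang et al. (2024) in an equivalent form.

**Definition 1 (Dynamic $p$-Wasserstein distance).** Arrange the snapshots along the path

$$
\mathcal G_{src}^{(T)},\ \dots,\ \mathcal G_{src}^{(1)},\ \mathcal G_{tgt}^{(1)},\ \dots,\ \mathcal G_{tgt}^{(T+1)}.
$$

Then $\tilde W_p$ is $\rho\sqrt{R^2+1}$ times the largest $d_{\rm GSD}$ between neighbors on this path.

The first lemma settles C1: one step along the path changes the error by at most $\tilde W_p$.

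**Lemma 1 (Shift).** *For any two snapshots and every $h\in\mathcal H$,*

$$
|\epsilon_\mu(h)-\epsilon_\nu(h)|\le\rho\sqrt{R^2+1}\;d_{\rm GSD}(\mathcal G_\mu,\mathcal G_\nu).
$$

The second lemma settles C2. Only one direction of deviation is needed.

**Lemma 2 (Sampling).** *On a historical snapshot with $n$ samples, with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

$$
\epsilon(h)\le\hat\epsilon(h)+\frac{2\rho B_0}{\sqrt n}+c\sqrt{\frac{\log(1/\delta)}{2n}}.
$$

For C3, note that the end of the path is $T+i$ steps from $\mathcal G_{src}^{(i)}$ and $T+1-i$ steps from $\mathcal G_{tgt}^{(i)}$. The mean of these distances is $T+\frac12$ for every $i$.

**Theorem 1.** *Under Assumptions 1–3, for every $\delta\in(0,1)$, with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

$$
\epsilon_{tgt}^{(T+1)}(h)\le \frac12\min_{1\le i\le T}\Big(\hat\epsilon_{src}^{(i)}(h)+\hat\epsilon_{tgt}^{(i)}(h)\Big)+\Big(T+\frac12\Big)\tilde W_p+\eta, \tag{2}
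$$

*where*

$$
\eta=\frac{2\rho B_0}{\sqrt{\tilde n}}+c\sqrt{\frac{\log(2T/\delta)}{2\tilde n}}.
$$

*In particular, (1) holds with $B=B_0+(c/\rho)\sqrt{\log 2T}$ and implied constant $\max(2,c)$.*

*Proof.* Appendix A proves both lemmas and the theorem. ∎

**Remarks.**

- *Dependence on $T$.* Wang et al. (2024) do not say what the constants in (1) may depend on. Their proof invokes its sampling lemma at every historical snapshot, so it needs the same union bound that produces our $\log 2T$. This dependence is unavoidable: Example 2 shows that (1) is false if both $B$ and the implied constant must be independent of $T$.
- *A fixed classifier.* If (1) is wanted only for one $h$ chosen in advance, Hoeffding's inequality replaces Lemma 2, and (2) holds with $B_0=0$.
- *Observed discrepancies.* Suppose $d_{\rm GSD}$ is instead computed from the empirical laws. Then the path inequality (4) below holds for empirical errors. If Assumption 3 holds on the last target snapshot, one application of Lemma 2 there gives (2), with that snapshot's sample size in place of $\tilde n$ and $\log(1/\delta)$ in place of $\log(2T/\delta)$.

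## 4. Examples

In this section, we show that the dependence on $T$ in (2) cannot be improved. The examples play no part in the proof. Both use edgeless graphs with $f_m(v)=x$ for all $m$, the spaces $\mathcal X=\mathcal Y=[0,1]$, the single classifier $h(x)=x$, and the loss $\mathcal L(a,y)=|a-y|$. Thus $R=\rho=c=1$, and all Rademacher complexities vanish.

**Example 1 (The coefficient $T+\frac12$ is optimal).** Number the path by $k=0,\dots,2T$. Let snapshot $k$ be the point mass at $(\frac12+\frac{k}{4T},\frac12-\frac{k}{4T})$. Its expected and empirical errors equal $\frac k{2T}$, and $\tilde W_p=\frac1{2T}$. Hence, for every $i$,

$$
\epsilon_{tgt}^{(T+1)}-\frac12\big(\hat\epsilon_{src}^{(i)}+\hat\epsilon_{tgt}^{(i)}\big)=1-\frac{2T-1}{4T}=\Big(T+\frac12\Big)\tilde W_p .
$$

Letting $\tilde n\to\infty$ rules out any smaller coefficient.

For $T\ge2$, this example also contradicts the intermediate average-error bound in the original proof, whose coefficient is $(T+2)/2$. That step charges a single $\tilde W_p$ between $\mathcal G_{src}^{(i)}$ and $\mathcal G_{tgt}^{(i)}$, which are $2i-1$ steps apart. Theorem 1 shows that the final statement survives.

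**Example 2 (The factor $\sqrt{\log T}$ is necessary).** In every snapshot, let $x=0$ and let $y$ be uniform on $\{0,1\}$. Then $\tilde W_p=0$ and every expected error is $\frac12$. Draw $n$ samples per snapshot, all independent, and take $T=4^n$.

At each timestamp, both empirical errors vanish with probability $1/T$. So the minimum in (1) is zero with probability $1-(1-1/T)^T>\frac12$. At $\delta=\frac12$, any valid remainder must therefore be at least

$$
\frac12=\sqrt{\frac{\log T}{4n\log4}}.
$$

A remainder with constants independent of $T$ would tend to zero as $n\to\infty$.

## 5. Related Work

In this section, we identify the origins of the ideas used in the proof.

**Transfer along evolving domains.** The bound (1) is due to Wang et al. (2024). It builds on the average-error bound of Wu and He (2022) and the discrepancy of Wu et al. (2023). Wu and He already order the tasks along this path when forming their meta-pairs. For ordinary distributions, Lemma 1 is Lemma 1 of Wang, Li and Zhao (2022), and our coupling argument is the standard one. Telescoping such an estimate is familiar in gradual domain adaptation (Wang, Li and Zhao, 2022; Huang et al., 2026), which Lei et al. (2026) extend to graphs. Our observation is that the two path lengths have a constant sum, so the average-error bound can be skipped.

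**Uniform deviation bounds.** The statement of Lemma 2 is classical (Bartlett and Mendelson, 2002). Kumar et al. (2020) use a version of it, and their bound over $T$ domains also contains $\log(2T/\delta)$. Its usual proof combines McDiarmid's inequality, symmetrization and contraction (Ledoux and Talagrand, 1991). We merge these steps. The independent copy comes from symmetrization, and the comparison of two hypotheses at one point comes from the coordinatewise proof of contraction (Meir and Zhang, 2003; Maurer, 2016). The supermartingale, with an observed past and a Rademacher future, is modeled on the random-playout relaxations of Rakhlin, Shamir and Sridharan (2012).

## 6. Conclusion

The generalization bound for dynamic non-IID transfer learning on graphs follows from a coupling (C1), a supermartingale (C2), and the identity $(T+i)+(T+1-i)=2T+1$ (C3). The argument needs no pooled empirical process and no conversion from an average to a minimum, and it yields the optimal drift coefficient.

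## Appendix A. Proofs

The only result we quote is Hoeffding's lemma (Hoeffding, 1963): if $V$ takes values in an interval of length $c$, then $\mathbb Ee^{\lambda V}\le e^{\lambda\mathbb EV+\lambda^2c^2/8}$ for all real $\lambda$.

**Proof of Lemma 1.** Fix a large depth $m$. By Assumptions 1 and 2 and Cauchy–Schwarz, the losses at $u=(f_m(v),y)$ and $u'=(f_m(v'),y')$ differ by at most

$$
\rho\big(R\|f_m(v)-f_m(v')\|_2+|y-y'|\big)\le\rho\sqrt{R^2+1}\,\|u-u'\|_2 .
$$

Integrate against a coupling, apply Jensen's inequality, and take the infimum over couplings. This gives

$$
|\epsilon_\mu(h)-\epsilon_\nu(h)|\le\rho\sqrt{R^2+1}\,W_p(\mathcal G_\mu^m,\mathcal G_\nu^m).
$$

The left side does not depend on $m$, so the inequality passes to the limit of averages over $m$. ∎

**Proof of Lemma 2.** We may assume that $\mathcal H$ is finite. Indeed, a class of $R$-Lipschitz functions on $\mathcal X$ has a countable subset that is dense under pointwise convergence. By bounded convergence, this subset has the same $\sup_h(\epsilon(h)-\hat\epsilon(h))$. The failure event is then an increasing union of failure events for finite subclasses.

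*One sample.* Let $z=(\mathbf x,y)$ be a sample and $\sigma$ an independent uniform sign. We claim that, for every fixed $A:\mathcal H\to\mathbb R$,

$$
\mathbb E\max_h\big[A(h)+\epsilon(h)-\ell_h(z)\big]\le\mathbb E\max_h\big[A(h)+2\rho\sigma h(\mathbf x)\big]. \tag{3}
$$

Let $g$ be the maximizer on the left, with ties broken in a fixed order. Let $g'$ have the same law as $g$ and be independent of $(z,\sigma)$. Then $\mathbb EA(g)=\mathbb EA(g')$ and $\mathbb E\epsilon(g)=\mathbb E\ell_{g'}(z)$. The left side of (3) therefore equals

$$
\mathbb E\Big[\frac{A(g)+A(g')}2+\ell_{g'}(z)-\ell_g(z)\Big]\le\mathbb E\Big[\frac{A(g)+A(g')}2+\rho\,|g(\mathbf x)-g'(\mathbf x)|\Big].
$$

On the right of (3), choose whichever of $g,g'$ is larger at $\mathbf x$ when $\sigma=1$, and the other when $\sigma=-1$. This choice attains the last expectation, which proves (3).

*All samples.* For $0\le k\le n$, define

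$$
U_k=\mathbb E\Big[\max_h\Big\{\sum_{j\le k}\big(\epsilon(h)-\ell_h(z_j)\big)+2\rho\sum_{j>k}\sigma_jh(\mathbf x_j)\Big\}\ \Big|\ z_1,\dots,z_k\Big].
$$

Then $U_n=n\max_h(\epsilon(h)-\hat\epsilon(h))$, and $U_0\le2\rho B_0\sqrt n$ by Assumption 3.

Apply (3) to $z_k$, holding the variables with $j\ne k$ fixed and letting $A$ collect their terms. Averaging over those with $j>k$ gives $\mathbb E[U_k\mid z_1,\dots,z_{k-1}]\le U_{k-1}$. Moreover, changing $z_k$ changes each expression in braces, and hence $U_k$, by at most $c$.

Applying Hoeffding's lemma conditionally $n$ times now yields $\mathbb Ee^{\lambda(U_n-U_0)}\le e^{n\lambda^2c^2/8}$ for $\lambda>0$. By Markov's inequality with $\lambda=4t/(nc^2)$,

$$
\Pr[U_n>U_0+t]\le e^{-2t^2/(nc^2)}.
$$

Take $t=c\sqrt{n\log(1/\delta)/2}$ and divide by $n$. ∎

**Proof of Theorem 1.** Apply Lemma 1 to each step of the path in Definition 1. For every $h$ and every $i\le T$,

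$$
\epsilon_{tgt}^{(T+1)}(h)\le\epsilon_{src}^{(i)}(h)+(T+i)\tilde W_p,\qquad
\epsilon_{tgt}^{(T+1)}(h)\le\epsilon_{tgt}^{(i)}(h)+(T+1-i)\tilde W_p .
$$

Averaging the two inequalities gives

$$
\epsilon_{tgt}^{(T+1)}(h)\le\frac12\Big(\epsilon_{src}^{(i)}(h)+\epsilon_{tgt}^{(i)}(h)\Big)+\Big(T+\frac12\Big)\tilde W_p. \tag{4}
$$

Apply Lemma 2 with failure probability $\delta/(2T)$ to each historical snapshot. With probability at least $1-\delta$, we have $\epsilon(h)\le\hat\epsilon(h)+\eta$ on all of them, for all $h$. Substituting into (4) and minimizing over $i$ proves (2).

Finally, (1) follows because $T+\frac12\le\frac{3T}2$, $\tilde\Re(\mathcal H_{\mathcal L})\ge0$, and $\eta\le 2\rho B/\sqrt{\tilde n}+c\sqrt{\log(1/\delta)/\tilde n}$ for the stated $B$. ∎
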